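# IDEAL MAXISET FOR DENSITY ESTIMATION ON $\mathbb R^d$ AND POWERS OF THE DENSITY

Claude

*Autonomous unpublished manuscript*

*We estimate a density $f\in L_p(\mathbb R^d)$, $2\le p<\infty$, under the Besov loss $\mathcal B^0_{p,p}$, with no assumption of compact support, boundedness or positivity. The rate is $(\log n/n)^{sp/(2s+d)}$, where $s$ is smaller than the regularity of the wavelets, and $r=pd/(2s+d)$. A procedure is called sober if it creates a wavelet coefficient inside a zone where $f$ is polynomial only with polynomially small probability. Let $d\le2$ or, more generally, $s-1/r<2+2s/d$. For $p>2$, we prove that thresholding with data-driven thresholds has the largest maxiset among all sober procedures. This is false for $p=2$. For all $p\ge2$, the maxiset of this rule does not depend on the wavelet basis, and it is unchanged when the Studentized coefficients of $f$ are replaced by the coefficients of $\sqrt f$. Finally, if $s<2+1/r$, the rule attains the rate in a summable sense exactly when $f^{1+s/d}\in\mathcal B^s_{r,r}$. The last restriction on $s$ is sharp, and it always holds for quadratic loss on $\mathbb R$.*

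Key words: Besov spaces, data-driven thresholds, density estimation, ideal maxiset, variance stabilization, wavelets.

Mathematics Subject Classification: 62G07, 62G20, 42C40, 46E35.

## 1. Introduction

The maxiset of a procedure is the set of all functions that it estimates at a prescribed rate. Cohen, DeVore, Kerkyacharian and Picard [8] computed it, on a compact interval, for the thresholding density estimator of Donoho *et al.* [9]. On the whole line the variances of the empirical coefficients differ by orders of magnitude. Juditsky and Lambert-Lacroix [12] therefore compare each coefficient with its estimated standard deviation. Autin [1] showed that, for a range of rates, the maxiset of their rule contains that of every *elitist* rule, that is, of every rule which discards the coefficients below a common threshold. Its essential part is a weak space $W^*(r,p)$, defined by the ratios of the wavelet coefficients to their standard deviations. Reynaud-Bouret and Rivoirard [18] found the same kind of space for Poisson intensities and quadratic loss.

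Two questions remain. The first is whether data-driven thresholds can be improved in their turn. The ideal maxiset results that we know concern families given by the form of an algorithm: elitist rules in [1], and vertical or horizontal block rules for the Gaussian model in [3, 4].

The second is what it means for a density to belong to $W^*(r,p)$. This set is not linear and is defined in one particular basis. Sufficient conditions are known [1, 18, 19], but we know of no characterization by smoothness. The delta method suggests a link with $\sqrt f$, as in asymptotic equivalence [16] and in the root-unroot algorithm [5]. These results need a density bounded away from zero, or else a flatness condition near its zeros as in [17].

We address both questions. Let $p\ge2$, let $s>0$ be smaller than the regularity of the wavelets, and let $r=pd/(2s+d)$. Assume $s-1/r<2+2s/d$, which is no restriction when $d\le2$.

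First, we call a procedure *sober* if it is unlikely to create wavelet coefficients where the density is polynomial. Nothing else is required of it. For $p>2$, we prove that $W^*(r,p)$ is the ideal maxiset of all sober procedures. Hence no local test of polynomial fit at a polynomially small level, however elaborate, can add a single density to the maxiset of term-by-term thresholding.

Second, for $p\ge2$, the space $W^*(r,p)$ does not depend on the basis, and it can be read from the wavelet coefficients of $\sqrt f$.

Third, we characterize its summable version by classical Besov spaces. In the simplest case, the data-driven rule $\hat f_n$ satisfies, for every density $f\in L_2(\mathbb R)$,
$$
\sum_{n\ge3}\frac1n\Big(\frac n{\log n}\Big)^{\frac{2s}{2s+1}}\mathbb E\|\hat f_n-f\|_{L_2}^2<\infty
\iff f^{1+s}\in\mathcal B^s_{r,r},\qquad r=\frac2{2s+1}.
$$
An elitist rule requires $f$ itself to lie in the weak version of $\mathcal B^s_{r,r}$ [1]. Data-driven thresholds thus move the smoothness requirement from $f$ to $f^{1+s}$.

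The proofs use several classical ideas: a two-point argument as in Lepski [13], a good-$\lambda$ argument [6], almost diagonal estimates [10], Meyer's telescoping series [15], and Glaeser's inequality [11]. The role of positivity in the regularity of roots goes back to [11] and to Lions and Villani [14]. Our risk bound, Theorem 4.2, is a variant of those in [1, 12, 18, 19]. The main results are Theorems 4.1, 5.1 and 5.2.

Section 2 describes the model and Section 3 the functional spaces. Section 4 determines the ideal maxiset of sober rules, and Section 5 identifies it. The lemmas are proved in Section 6.

## 2. Density Estimation Model

Fix $2\le p<\infty$. A *density* always means a probability density that belongs to $L_p(\mathbb R^d)$. We observe independent variables $X_1,\dots,X_n$ with density $f$, where $n\ge3$.

The letters $I,J$ denote dyadic cubes $2^{-j}(k+[0,1)^d)$ of level $j\ge0$. We write $|I|$ for the volume and $KI$ for the concentric dilate of ratio $K$. We set
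$$\|g\|_{u,Q}=\Big(|Q|^{-1}\int_Q|g|^u\Big)^{1/u}.$$

Fix an integer $N\ge1$. An *$N$-regular basis* is a biorthogonal pair of compactly supported wavelet bases of $L_2(\mathbb R^d)$, derived from multiresolution analyses, such that:

- the analysis functions $\phi,\psi$ are bounded;
- the reconstruction functions $\tilde\phi,\tilde\psi$ are of class $C^N$;
- $\psi$ is orthogonal to the space $\Pi$ of polynomials of degree less than $N$.

Here $\psi$ is the vector of the $2^d-1$ mother wavelets and $\psi_I=2^{jd/2}\psi(2^j\cdot-k)$. At level $0$ we append $\phi(\cdot-k)$ to $\psi_I$ as one more coordinate. We define $\tilde\psi_I$ in the same way. For a locally integrable $g$, put
$$
\beta_I(g)=\int g\psi_I,\qquad D_I(g)=|I|^{-1/2}|\beta_I(g)|,\qquad g_j=\sum_{\mathrm{level}(I)<j}\beta_I(g)\cdot\tilde\psi_I .
$$
Thus $g_0=0$. For $j\ge1$, $g_j$ is the usual projection. It reproduces constants, and $g_j\to g$ almost everywhere.

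Let $S$ be a bounded measurable set outside which $\phi$ and $\psi$ vanish. Put
$$S_I=2^{-j}(k+S),\qquad p_I=\int_{S_I}f,\qquad \hat p_I=\frac1n\sum_i\mathbf 1\{X_i\in S_I\},\qquad \hat\beta_I=\frac1n\sum_i\psi_I(X_i).$$
Let $K$ be any odd integer such that $K[0,1)^d$ contains $S$ and the supports of all the generators in use, and put $I^*=3KI$.

As in [1], the loss is the Besov sequence norm
$$\|g\|^p=\sum_I|I|^{1-p/2}|\beta_I(g)|^p.$$
For $p=2$ it is equivalent to the $L_2$-norm. Interpolation between $L_2$ and $L_\infty$ gives $\|g\|\le C\|g\|_{L_p}$.

The notation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means that both inequalities hold. Unless stated otherwise, constants do not depend on $f$, $n$, the cubes, or the variable $\lambda$ below.

## 3. Maxiset Point of View

**3.1. Maxiset notation.** Throughout the paper $0<s<N$ and
$$
r=\frac{pd}{2s+d},\qquad \theta=1+\frac sd,\qquad q=\theta r=\frac{p+r}2>1,\qquad v_n=\sqrt{\frac{\log n}n}.
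$$
The rate is $v_n^{p-r}=(\log n/n)^{sp/(2s+d)}$. The *maxiset* and the *summable maxiset* of a procedure $\tilde f=(\tilde f_n)$ are the sets of densities
$$
MS(\tilde f)=\Big\{f:\ \sup_n v_n^{r-p}\,\mathbb E\|\tilde f_n-f\|^p<\infty\Big\},
$$
$$
MS_\Sigma(\tilde f)=\Big\{f:\ \sum_n n^{-1}v_n^{r-p}\,\mathbb E\|\tilde f_n-f\|^p<\infty\Big\}.
$$
Following [1], a set is the *ideal maxiset* of a family of procedures if it contains the maxiset of each member and equals that of one of them.

For $a>0$ we shall use the condition
$$
a\Big(s-\frac1r\Big)<2\theta,\qquad\text{equivalently}\qquad \frac{d(p-r)}2<1+\frac{p+r}a.\tag{$C_a$}
$$
It becomes weaker as $a$ decreases. Condition $(C_1)$ holds for every $s$ when $(d-2)p\le2$. Condition $(C_\theta)$ reads $s<2+1/r$, and holds for every $s$ when $d=1$ and $p=2$.

**3.2. Functional spaces.** For $y>0$ and $d(1/y-1)_+<\sigma<N$, the classical Besov space $\mathcal B^\sigma_{y,y}$ is characterized by (see [7], Chapter 3)
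$$
\|g\|^y_{\mathcal B^\sigma_{y,y}}\asymp\sum_I|I|^{1-\sigma y/d}D_I(g)^y.\tag{3.1}
$$
Since $q>1$, this applies to $\mathcal B^s_{r,r}$ and to $\mathcal B^{s/\theta}_{q,q}$.

We now Studentize the coefficients of a power of $f$ as the delta method would.

**Definition 3.1.** Let $a>0$, let $\bar a=\max(a,1)$, and suppose that $f^a$ is locally integrable. Put
$$
m_I^{(a)}=\Big(|I|^{-1}\int_{S_I}f^{\bar a}\Big)^{1/\bar a},\qquad
w_I^{(a)}=|I|^{1-p/2}(m_I^{(a)})^{p/2},\qquad
t_I^{(a)}=\frac{|\beta_I(f^a)|}{(m_I^{(a)})^{a-1/2}},
$$
with $t_I^{(a)}=0$ if $m_I^{(a)}=0$. Let $\omega_a(\lambda)=\sum_Iw_I^{(a)}\mathbf 1\{t_I^{(a)}>\lambda\}$. Then
$$
f\in W_a^*\iff\sup_{\lambda>0}\lambda^r\omega_a(\lambda)<\infty,\qquad
f\in B_a^*\iff\sum_Iw_I^{(a)}(t_I^{(a)})^r<\infty .
$$

For $a=1$ we write $w_I,t_I,\omega$. Three cases matter most.

- For $a=1$, $w_I=|I|^{1-p}p_I^{p/2}$ and $t_I=|I|^{1/2}|\beta_I(f)|/\sqrt{p_I}$. In particular $\sum_Iw_It_I^p=\|f\|^p<\infty$.
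- For $a=1/2$, the weights are again $w_I$, and $t_I^{(1/2)}=|\beta_I(\sqrt f)|$.
- For $a=\theta$, the powers of $m_I^{(\theta)}$ cancel, and (3.1) gives
$$
\sum_Iw_I^{(\theta)}(t_I^{(\theta)})^r=\sum_I|I|^{1-p/2}|\beta_I(f^\theta)|^r\asymp\|f^\theta\|^r_{\mathcal B^s_{r,r}}.\tag{3.2}
$$

**Remark 3.1.** For $d=1$ and the piecewise constant wavelets of [1, 12], take for $S$ the support of $\psi$. Then $W_1^*$ is the space $W^*(r,p)$ of [1]. Indeed, $|\psi|$ is bounded below on $S$, so $\operatorname{Var}\psi_I(X_1)\asymp p_I/|I|$ as soon as $p_I$ is small. This covers all but finitely many levels. Each single level is irrelevant for both spaces, because the sum of the $p_I^q$ over it is finite.

**Remark 3.2.** Let $U(\lambda)$ be either $\sum w_It_I^p\mathbf 1\{t_I\le\lambda\}$ or $\sum w_I\min(t_I,\lambda)^p$. A dyadic decomposition and Fubini's theorem give the standard relations
$$
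\sup_\lambda\lambda^{r-p}U(\lambda)\asymp\sup_\lambda\lambda^r\omega(\lambda),\qquad
\int_0^\infty\lambda^{r-p}U(\lambda)\frac{d\lambda}\lambda\asymp\sum_Iw_It_I^r=r\int_0^\infty\lambda^r\omega(\lambda)\frac{d\lambda}\lambda .
$$
Now let $U$ be any bounded nondecreasing function and let $c>0$. Since $\log(v_n/v_{n+1})\asymp1/n$, the two left-hand sides are finite exactly when $\sup_nv_n^{r-p}U(cv_n)$, respectively $\sum_nn^{-1}v_n^{r-p}U(cv_n)$, is finite.

## 4. Ideal Maxiset for Sober Rules

**4.1. Definition of sober rules.**

**Definition 4.1.** A procedure $\tilde f$ is *sober* if there exist $K$, $\gamma>0$ and $n_0$ such that
$$\mathbb P_f\big(\beta_I(\tilde f_n)\ne0\big)\le n^{-\gamma}$$
for all $n\ge n_0$, all cubes $I$ of positive level, and all densities $f$ that coincide on $KI$ with an element of $\Pi$.

The property persists when $K$ increases, so we may use the same $K$ as in Section 2. The exponent $\gamma$ may be arbitrarily small. The decision to keep $I$ may rest on any test of polynomial fit on $KI$ at level $n^{-\gamma}$, for instance one using all finer coefficients. The value given to a retained coefficient is unrestricted.

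**4.2. Upper bound for maxisets of sober rules.**

**Theorem 4.1.** *Let $p>2$ and assume $(C_1)$. Every sober procedure $\tilde f$ satisfies*
$$MS(\tilde f)\subset W_1^*\qquad\text{and}\qquad MS_\Sigma(\tilde f)\subset B_1^*.$$

The proof compares $t_I$ with the $\chi^2$-distance from $f$ to the polynomials. At level $0$ put $H_I=t_I$. At positive levels put
$$
H_I^2=\inf\Big\{\int_{KI}\frac{(f-P)^2}P:\ P\in\Pi,\ P>0\text{ on }KI\Big\}.
$$
Taking $P$ constant, we see that at all levels
$$H_I^2\lesssim|I|\,\|f\|_{2,KI}.\tag{4.1}$$
We need two lemmas, proved in the Appendix.

**Lemma 4.1.** *Let $u\in\{1,2\}$, $u<p$, and $\pi_I=|I|\,\|f\|_{u,KI}$. Then $\pi_I\le\|f\|_{L_u}$ and*
$$\sum_I|I|^{1-p}\pi_I^{p+1}\lesssim\|f\|_{L_u}\|f\|_{L_p}^p.$$

**Lemma 4.2.** *Let $p>2$ and assume $(C_1)$. There is $r_0\in(0,r)$ such that, for each $r_1\in(r,p)$, the function $\Phi(y)=\min(y^{r_0},y^{r_1})$ satisfies*
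$$\sum_Iw_I\Phi(H_I/\lambda)\lesssim\sum_Iw_I\Phi(t_I/\lambda),\qquad\lambda>0.$$

*Proof of Theorem 4.1.* In this proof constants may depend on $f$ and $\tilde f$. Put
$$\kappa(\lambda)=\sum_Iw_It_I^p\mathbf 1\{H_I<\lambda\}.$$

*Step 1: cubes with small $H_I$ are discarded.* Let $c^2=\gamma/4$, and let $I$ have positive level with $H_I<cv_n$. Choose $P$ with $\int_{KI}(f-P)^2/P<c^2v_n^2$. Replace $f$ by $P$ on $KI$ and normalize. This gives a density $f^\circ$ which is polynomial on $KI$. Since $\log y\le y-1$, the Kullback divergence satisfies
$$
\int f\log\frac f{f^\circ}=\int_{KI}f\log\frac fP+\log\Big(1+\int_{KI}(P-f)\Big)\le\int_{KI}\frac{(f-P)^2}P .
$$
Apply the data processing inequality to the event $\{\beta_I(\tilde f_n)\ne0\}$. By sobriety,
$$\mathbb P_f\big(\beta_I(\tilde f_n)\neq0\big)\,\gamma\log n\le\frac\gamma4\log n+\log2 .$$
This probability is therefore at most $1/2$ for large $n$, uniformly in $I$. The weights of level $0$ have a bounded sum, so for large $n$
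$$\kappa(cv_n)\le2\,\mathbb E\|\tilde f_n-f\|^p+Cv_n^p.$$
By Remark 3.2, $\sup_\lambda\lambda^{r-p}\kappa(\lambda)<\infty$ if $f\in MS(\tilde f)$, and $\int_0^\infty\lambda^{r-p-1}\kappa(\lambda)d\lambda<\infty$ if $f\in MS_\Sigma(\tilde f)$. As $\kappa$ is monotone, $\kappa(\lambda)\lesssim\lambda^{p-r}$ in both cases.

*Step 2: a preliminary summability.* Let $\pi_I=|I|\|f\|_{2,KI}$ and $\delta=(p-r)/4$. Cubes with $\pi_I=0$ have zero weight and are omitted. By (4.1),
$$\sum_Iw_It_I^p\mathbf 1\{\pi_I\le y\}\lesssim y^{2\delta},$$
and hence $\sum w_It_I^p\pi_I^{-\delta}<\infty$. Choose $r_*\in(r,p)$ with $\delta r_*/(p-r_*)\ge p/2+1$. Hölder's inequality gives
$$
\sum_Iw_It_I^{r_*}\le\Big(\sum_Iw_It_I^p\pi_I^{-\delta}\Big)^{r_*/p}\Big(\sum_Iw_I\pi_I^{\delta r_*/(p-r_*)}\Big)^{1-r_*/p}.
$$
Since $w_I\lesssim|I|^{1-p}\pi_I^{p/2}$, this is finite by Lemma 4.1.

*Step 3: absorption.* Take $r_1\in(r_*,p)$ in Lemma 4.2. For $A>1$, we split the cubes according to whether $H_I\ge A\lambda$ and obtain
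$$
\omega(\lambda)\le C\int_0^\infty\omega(A\lambda y)\Phi'(y)\,dy+\lambda^{-p}\kappa(A\lambda)=:Q\omega(\lambda)+V(\lambda),
$$
where $C$ does not depend on $A$. For $r_0<\rho<r_1$, consider the two norms
$$\sup_\lambda\lambda^\rho|h(\lambda)|\qquad\text{and}\qquad\int_0^\infty\lambda^{\rho-1}|h(\lambda)|\,d\lambda.$$
For each of them, the positive operator $Q$ has norm at most $CA^{-\rho}\int_0^\infty y^{-\rho}\Phi'(y)dy$, which is finite. Choose $A$ so that this is at most $1/2$ for $\rho=r$ and for $\rho=r_*$.

By Step 2, $Q^k\omega\to0$ pointwise. Iterating the inequality gives $\omega\le\sum_{k\ge0}Q^kV$. For $\rho=r$, each of the two norms of $\omega$ is thus at most twice that of $V$. Step 1 concludes the proof. $\square$

**4.3. Ideal sober rule.** Consider the rule with data-driven thresholds
$$
\hat f_n=\sum_I\mathbf 1\Big\{|\hat\beta_I|>\mu v_n\sqrt{\hat p_I/|I|}\Big\}\,\hat\beta_I\cdot\tilde\psi_I .
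$$
From now on $\mu$ is a large enough constant, depending only on $p$ and the basis. This is the rule of [12], with the variance estimated from a count and with no maximal resolution level. A cube can be kept only if $S_I$ contains several observations, so the sum is almost surely finite.

**Theorem 4.2.** *For every $p\ge2$, the rule $\hat f$ is sober, $MS(\hat f)=W_1^*$ and $MS_\Sigma(\hat f)=B_1^*$.*

We use the following lemma, proved in the Appendix.

**Lemma 4.3.** *There is $C_0$ such that, for all $I$ and $n$:*

1. *if $t_I\le v_n$, then $\mathbb P_f(I\text{ is kept})\lesssim n^{-p/2}p_I^{p+1}$;*
2. *if $t_I>C_0v_n$, then $\mathbb P_f(I\text{ is not kept})\lesssim n^{-p/2}$;*
3. $|I|^{1-p/2}\,\mathbb E|\beta_I(\hat f_n)-\beta_I(f)|^p\lesssim w_I\min(t_I,v_n)^p+v_n^p|I|^{1-p}p_I^{p+1}$.

*Proof of Theorem 4.2.* If $I$ has positive level and $f$ agrees on $KI$ with an element of $\Pi$, then $t_I=0$. Part 1 therefore gives sobriety. For large $n$ it also gives
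$$\mathbb E\|\hat f_n-f\|^p\ge\tfrac12\sum_Iw_It_I^p\mathbf 1\{t_I\le v_n\}.$$
Part 3 and Lemma 4.1 with $u=1$ give
$$
\mathbb E\|\hat f_n-f\|^p\lesssim\sum_Iw_I\min(t_I,v_n)^p+v_n^p\|f\|_{L_p}^p.\tag{4.2}
$$
We conclude by Remark 3.2. $\square$

**Corollary 4.1.** *Let $p>2$ and assume $(C_1)$, which is automatic for $d\le2$. Then $W_1^*$ is the ideal maxiset of the sober procedures, and $\hat f$ attains it.*

**4.4. Quadratic loss.** The assumption $p>2$ cannot be dropped. The reason is the mechanism behind the tree rule of [2].

**Proposition 4.1.** *For $p=2$, the maxiset of some sober procedure contains a density outside $W_1^*$.*

*Proof.* Let $f^\circ\in C_c^\infty$ be a density equal to a positive constant on $K[0,1)^d$. Let $L_k=\lceil k^{2/(2-r)}\rceil$ and $\lambda_k\downarrow0$. At stage $k$, choose $\lceil k\lambda_k^{-r}/L_k\rceil$ cubes in $[0,1)^d$ of a level $j$ with $2^{jd}\asymp k\lambda_k^{-r}$. Extend each one to a chain by $L_k$ successive descendants. Add to $f^\circ$ a wavelet term for each cube of these chains. Its coefficient has modulus $\sqrt{L_k}\lambda_k$ at the end of a chain and $\lambda_k$ elsewhere.

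Stage $k$ has supremum norm at most $C_k\lambda_k^{1-r/2}$. Let $\lambda_k$ decrease so fast that the stages use different levels, $\sqrt{L_k}\lambda_k$ decreases geometrically, and the sum $f$ is a bounded density, bounded below on $K[0,1)^d$. On the added cubes $w_I\asymp1$ and $t_I\asymp|\beta_I(f)|$. Hence $\omega(c\lambda_k)\gtrsim k\lambda_k^{-r}$ for some $c>0$, and $f\notin W_1^*$.

For this fixed $f$, let $\tilde f_n$ have the coefficient $\beta_I(f)$ if $\hat f_n$ keeps some $J\subset I$, and $0$ otherwise. Suppose that $I$ has positive level and that the sampled density agrees on $KI$ with an element of $\Pi$. Then every $J\subset I$ has $t_J=0$ and $p_J\lesssim|J|/|I|$. Summing part 1 of Lemma 4.3 over these $J$ shows that $\tilde f$ is sober.

By part 2, the risk of $\tilde f_n$ at $f$ is at most $C/n$ plus the sum of $|\beta_I(f)|^2$ over the cubes $I$ such that $t_J\le C_0v_n$ for all $J\subset I$. Stage $k$ contributes only if $\sqrt{L_k}\lambda_k\lesssim v_n$, and then at most $Ck\lambda_k^{2-r}\le C(\sqrt{L_k}\lambda_k)^{2-r}$. The coefficients of $f^\circ$ are carried by other cubes. They belong to $\ell_r$, and contribute only if $|\beta_I(f)|\lesssim v_n$. The risk is therefore $O(v_n^{2-r})$. $\square$

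## 5. On the Significance of Powers of the Density

The next theorem shows that, under $(C_a)$, the spaces of Definition 3.1 depend neither on the power nor on the basis.

**Theorem 5.1.** *Let $p\ge2$ and $a,b\in(0,\theta]$. The spaces with indices $a$ and $b$ may be defined with two different $N$-regular bases and sets $S$.*

1. *If $(C_a)$ holds, then $\sum w_I^{(b)}(t_I^{(b)})^r\lesssim\sum w_I^{(a)}(t_I^{(a)})^r$, so that $B_a^*\subset B_b^*$. If moreover $a,b<\theta$, then $W_a^*\subset W_b^*$.*
2. *If $(C_a)$ fails and $b/a$ is not an integer, then $B_a^*\not\subset B_b^*$. If moreover $a(s-1/r)>2\theta$, then $W_a^*\not\subset W_b^*$.*

**Corollary 5.1.** *Under $(C_1)$, the maxiset of $\hat f$ is the same for all $N$-regular bases, and*
$$
MS(\hat f)=\Big\{f:\ \sup_{\lambda>0}\lambda^r\sum_Iw_I\mathbf 1\{|\beta_I(\sqrt f)|>\lambda\}<\infty\Big\}.
$$

For $p=2$, condition $(C_1)$ reads $2(d-3)s<5d$. The description by $\sqrt f$ is thus valid for all $s<N$ in dimensions $1$, $2$ and $3$. By part 2, it fails when $d\ge4$ and $5d/(2d-6)<s<N$.

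**Theorem 5.2.** *Let $p\ge2$. The equality*
$$MS_\Sigma(\hat f)=\{f:\ f^{1+s/d}\in\mathcal B^s_{r,r}\}\tag{5.1}$$
*holds if and only if $s<2+1/r$. In that case, for every density $f$ and every $n\ge3$,*
$$\mathbb E\|\hat f_n-f\|^p\lesssim v_n^{p-r}\|f^{1+s/d}\|^r_{\mathcal B^s_{r,r}}+v_n^p\|f\|_{L_p}^p .$$
*Under the weaker condition $(C_1)$, and so always when $d\le2$,*
$$MS_\Sigma(\hat f)=\{f\in\mathcal B^{s/\theta}_{q,q}:\ f^{1+s/d}\in\mathcal B^s_{r,r}\}.\tag{5.2}$$

The maxiset of $\hat f$ for $s$ contains its summable maxiset for $s$, and is contained in its summable maxiset for every $s'<s$. For quadratic loss on $\mathbb R$ we therefore obtain the exact rate exponent of each density:
$$
\sup\{s<N:\ f\in MS(\hat f)\}=\sup\{s<N:\ f^{1+s}\in\mathcal B^s_{2/(2s+1),\,2/(2s+1)}\}.
$$

We prepare the proofs. For $0<\rho<p$ put $e_\rho=(p-\rho)/2$ and $q_\rho=(p+\rho)/2$. Fix exponents $0<r_0\le r_1<p$ and powers $a,b,c>0$ such that
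$$
de_\rho<N\rho,\qquad\max(a,b,c)\le q_\rho/\rho,\qquad de_\rho<1+2q_\rho/c\qquad\text{for }\rho\in\{r_0,r_1\}.\tag{5.3}
$$
For $\rho=r$, these conditions are $s<N$, $\max(a,b,c)\le\theta$ and $(C_c)$. Fix $\lambda>0$, let $\Phi(y)=\min(y^{r_0},y^{r_1})$, and define
$$
\Omega_I(M,x)=|I|^{1-p/2}M^{p/2}\,\Phi\big(x\sqrt{|I|M}/\lambda\big)=\min_{\rho\in\{r_0,r_1\}}\lambda^{-\rho}|I|^{1-e_\rho}M^{q_\rho}x^\rho .
$$
The relative coefficient $x_I^{(a)}=D_I(f^a)/(m_I^{(a)})^a$, with $0/0=0$, is bounded by Hölder's inequality. We have
$$
R_a:=\sum_Iw_I^{(a)}\Phi(t_I^{(a)}/\lambda)=\sum_I\Omega_I(m_I^{(a)},x_I^{(a)}).
$$

Put $u=\max(2,a,b,c)$ and $M_I=\|f\|_{u,I^*}$. Given $\varepsilon>0$, call $I$ *good* if it has positive level, $0<M_I<\infty$, and
$$\|f^a-M_I^a\|_{u/a,I^*}\le\varepsilon M_I^a .$$
Otherwise call $I$ *bad*. Let $Z=\sum_{I\text{ bad}}\Omega_I(M_I,1)$.

Let $J$ have the level of $I$, with $S_J\subset I^*$. Then $m_J^{(a)},m_J^{(b)}\lesssim M_I$. If $I$ is good and $\varepsilon$ is small, Chebyshev's inequality gives $f^a\ge M_I^a/2$ on half of $S_J$. In that case
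$$m_J^{(a)}\asymp m_J^{(b)}\asymp M_I.\tag{5.4}$$

The first lemma below controls the cubes on which the delta method fails. The second applies the delta method on the others. Both are proved in the Appendix.

**Lemma 5.1.** *Under (5.3), for every $\varepsilon>0$,*
$$Z\le C_\varepsilon\sum_I\Omega_I\big(D_I(f^c)^{1/c},1\big).$$
*The last sum is at most $CR_c$.*

**Lemma 5.2.** *Assume (5.3). Let $\tau=1$, or let $\tau=2$, $b=1$ and $p>2$. If $\varepsilon$ is small enough, then to each good $J$ one can attach $P_J\in\Pi$, with $P_J\ge M_J^b/2$ on $KJ$, so that*
$$\sum_{J\text{ good}}\Omega_J\big(M_J,\ M_J^{-b}\|f^b-P_J\|_{\tau,KJ}\big)\lesssim R_a+Z .$$

*Proof of Theorem 5.1. Part 1.* Assume (5.3) and use Lemma 5.2 with $\tau=1$. On a good cube, the vanishing moments of the second basis give $D_J(f^b)\lesssim\|f^b-P_J\|_{1,KJ}$, and (5.4) applies. On a bad cube, $m_J^{(b)}\lesssim M_J$ and $x_J^{(b)}\lesssim1$. Hence
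$$R_b\lesssim R_a+Z.\tag{5.5}$$
Note that $Z<\infty$ implies that $f^b$ is locally integrable, because the cubes of level $0$ are bad. With $c=a$, Lemma 5.1 now gives $R_b\lesssim R_a$.

The choice $r_0=r_1=r$ proves the first assertion. If $a,b<\theta$, then (5.3) also holds for some $r_0<r<r_1$. For every $\lambda$ we then have
$$
\lambda^r\omega_b(\lambda)\le\lambda^rR_b\lesssim\lambda^r\int_0^\infty\omega_a(\lambda y)\Phi'(y)\,dy\lesssim\sup_{y>0}y^r\omega_a(y).
$$

*Part 2.* Choose a density with $f^a=x_1^2\chi(x)$, where $\chi\in C_c^\infty$ is nonnegative and equal to a positive constant near $0$. Then $f$ is bounded and $f^a\in\mathcal B^s_{r,r}$. Moreover
$$w_I^{(a)}(t_I^{(a)})^r=|I|^{1-p/2}(m_I^{(a)})^{q-ar}|\beta_I(f^a)|^r$$
with $q\ge ar$. So $f\in B_a^*\subset W_a^*$.

Near $0$, $f^b$ is a multiple of $h=|x_1|^{2b/a}$. The exponent is not an even integer, and $2b/a\le2\theta/a\le s-1/r<N$. Thus $h\notin C^N$. Some coefficient of $h$ of positive level is therefore nonzero, since otherwise $h=h_1\in C^N$.

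Now $h$ is homogeneous and does not depend on $x_2,\dots,x_d$. At each large level $j$ there are consequently $\gtrsim2^{j(d-1)}$ cubes with $m_I^{(b)}\asymp2^{-2j/a}$ and $x_I^{(b)}\asymp1$. Their contribution to $\sum w_I^{(b)}(t_I^{(b)})^r$ is
$$\gtrsim2^{j(de_r-1-2q/a)}.$$
The exponent is nonnegative, so $f\notin B_b^*$. At a given level these cubes have comparable values of $t_I^{(b)}$. Hence $f\notin W_b^*$ if the exponent is positive. $\square$

*Proof of Theorem 5.2.* By Theorem 4.2 and (3.2), equality (5.1) means $B_1^*=B_\theta^*$. Condition $(C_\theta)$ implies $(C_1)$, so part 1 of Theorem 5.1 gives both inclusions. The risk bound follows from (4.2), because $\min(t_I,v_n)^p\le t_I^rv_n^{p-r}$. If $(C_\theta)$ fails, part 2 with $a=\theta$ and $b=1$ disproves (5.1).

Now assume only $(C_1)$, and take $r_0=r_1=r$ and $\lambda=1$. By (3.1),
$$\sum_I\Omega_I(D_I(f),1)\asymp\|f\|^q_{\mathcal B^{s/\theta}_{q,q}}.$$
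The inclusion "$\subset$" in (5.2) follows from the last assertion of Lemma 5.1 and from $B_1^*\subset B^*_\theta$. For "$\supset$", apply (5.5) and Lemma 5.1 with $a=\theta$ and $b=c=1$. $\square$

## Concluding remarks

For $p>2$ and under $(C_1)$, a procedure that attains the rate at even one density outside $W_1^*$ is not sober. This applies under the $L_p$-loss as well, since that loss dominates ours. Rules that share their decisions over blocks of growing length, such as those of [4], need not be sober, and Theorem 4.1 does not limit them.

Several cases are not settled here. We have not treated $p<2$, and we have not determined whether sober rules have an ideal maxiset for $p=2$. We also do not know whether $(C_1)$ is needed in Theorem 4.1 when $d\ge3$.

## 6. Appendix

*Proof of Lemma 4.1.* The first bound holds because $|I|\le1$. Let $\mathcal M^u$ be the uncentered maximal function of $f^u$. Then $\|\mathcal M\|_{L_p}\lesssim\|f\|_{L_p}$, since $u<p$. The sum is at most
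$$
\int\sum_{I\ni x}\min\big(|I|\,\mathcal M(x)^{p+1},\ |I|^{-p}\|f\|_{L_u}^{p+1}\big)\,dx .
$$
Splitting at $|I|=\|f\|_{L_u}/\mathcal M(x)$ gives two geometric series, each $\lesssim\|f\|_{L_u}\mathcal M(x)^p$. $\square$

*Proof of Lemma 4.3.* Write $v=v_n$, $\pi=p_I$, $\hat\pi=\hat p_I$, $y=|I|^{1/2}\beta_I(f)$ and $\hat y=|I|^{1/2}\hat\beta_I$. The vector $\hat y$ is an average of independent vectors bounded by $B\mathbf 1_{S_I}(X_i)$, where $B$ depends only on the basis. Let $k=\lceil2p+2\rceil$. By Bernstein's inequality, there is an event $\mathcal A$ with $\mathbb P(\mathcal A^c)\lesssim n^{-k-p}$ on which
$$|\hat y-y|+|\hat\pi-\pi|\le C_1(v\sqrt\pi+v^2),\qquad\text{and hence}\qquad|\sqrt{\hat\pi}-\sqrt\pi|\le C_2v .$$
The constants $C_1,C_2$ do not depend on $\mu$.

If $I$ is kept, then $B\hat\pi\ge|\hat y|>\mu v\sqrt{\hat\pi}$, so $\sqrt{\hat\pi}>\mu v/B$. On $\mathcal A$, and for large $\mu$, this gives $v\le\sqrt\pi\le2\sqrt{\hat\pi}$. It follows that $|\hat y-y|\le2C_1v\sqrt\pi$ and $|y|>v\sqrt\pi$, that is, $t_I>v$.

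If $I$ is not kept, then $|y|\lesssim v\sqrt\pi+v^2$ on $\mathcal A$. Since $|y|\le B\pi$, we get $|y|\le C_0v\sqrt\pi$. This proves part 2. In both cases, the error in estimating $y$ is $\lesssim\min(|y|,v\sqrt\pi)$ on $\mathcal A$.

For large $\mu$, keeping $I$ requires at least $k$ observations in $S_I$, which has probability at most $(n\pi)^k$. By the Cauchy–Schwarz inequality,
$$\mathbb P(I\text{ is kept},\ \mathcal A^c)\lesssim\big(n^{-k-p}(n\pi)^k\big)^{1/2}\le n^{-p/2}\pi^{p+1}.$$
This proves part 1. On $\mathcal A^c$ the error is at most $|y|+B\mathbf 1\{I\text{ is kept}\}$, and $|y|^p\mathbb P(\mathcal A^c)\lesssim\min(|y|,v\sqrt\pi)^p$. Multiplying by $|I|^{1-p}$ gives part 3. $\square$

The remaining proofs use an almost diagonal estimate. For $J$ of level $j$ and $\ell\in\mathbb Z$, let $A_\ell(J)$ be any set of cubes $I$ of level $j+\ell$ with $I^*\cap J^*\neq\emptyset$. For $\tau\ge1$, $\delta\ge0$ and a nonnegative sequence $z$, put
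$$
(Tz)_J=\sum_{\ell\ge0}2^{\delta\ell}\Big[2^{-\ell N}\sum_{I\in A_{-\ell}(J)}z_I+\Big(2^{-\ell d}\sum_{I\in A_\ell(J)}z_I^\tau\Big)^{1/\tau}\Big].
$$

**Lemma 6.1.** *Let $y>0$ and $(1-y/\tau)_+<e<Ny/d$. Let the weights $\xi_I\ge0$ satisfy $\xi_J\le2^{\delta|\ell|}\xi_I$ for $I\in A_\ell(J)$. If $\delta$ is small enough, depending only on $y,\tau,e,N,d$, then*
$$\sum_J|J|^{1-e}\xi_J(Tz)_J^y\lesssim\sum_I|I|^{1-e}\xi_Iz_I^y.$$

*Proof.* The right-hand side, raised to the power $\min(1,1/y)$, is subadditive in $z$. So it suffices to show that the terms of $T$ have geometrically decreasing norms.

Each $A_{-\ell}(J)$ has bounded cardinality, and a given cube lies in $\lesssim2^{\ell d}$ of these sets. The first term therefore multiplies the sum by at most $C2^{\ell\delta(1+y)}2^{\ell(de-Ny)}$.

Each $A_\ell(J)$ has $\lesssim2^{\ell d}$ elements, and a given cube lies in boundedly many of these sets. Also
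$$\Big(2^{-\ell d}\sum_{A_\ell(J)}z_I^\tau\Big)^{y/\tau}\lesssim2^{-\ell d\min(1,y/\tau)}\sum_{A_\ell(J)}z_I^y.$$
The second term therefore multiplies the sum by at most $C2^{\ell\delta(1+y)}2^{\ell d((1-y/\tau)_+-e)}$. $\square$

**Remark 6.1.** If $T$ is bounded for two such sums, then it is bounded for the sum of the termwise minima. Indeed, split $z=z'+z''$ according to which term is smaller, and use $Tz\le2\max(Tz',Tz'')$. This remains true if the two sums are multiplied by arbitrary positive constants. We use it with $\rho=r_0,r_1$ in $\Omega$.

*Proof of Lemma 5.1.* The last assertion holds because $D_I(f^c)^{1/c}=m_I^{(c)}(x_I^{(c)})^{1/c}$, $x_I^{(c)}\lesssim1$ and $q_\rho/c\ge\rho$.

For each $\eta>0$ there is $C_\eta$ such that $|y^a-1|^{u/a}\le\eta+C_\eta|y^c-1|^{u/c}$ for all $y\ge0$. A cube which is good for the power $c$ and a small enough $\varepsilon'$ is thus good for $a$ and $\varepsilon$. So we may assume that $a=c$, that $\varepsilon$ is small, and that the right-hand side is finite. Put $g=f^c$, $\tau=u/c$ and $G_I=M_I^c=\|g\|_{\tau,I^*}$.

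*Step 1: local polynomial approximation.* Let $E_I=G_I$ at level $0$, and $E_I=\inf_{P\in\Pi}\|g-P\|_{\tau,I^*}$ at positive levels. For $I$ of level $j$, write
$$g=g_j+\sum_{l\ge j}(g_{l+1}-g_l)$$
and replace $g_j$ by its Taylor polynomial of degree $N-1$. Recall that $g_0=0$. This gives $E\lesssim T(D(g))$, with $\delta=0$ and the sets $A_\ell$ as large as possible.

Apply Lemma 6.1 with $y=q_\rho/c$, $e=e_\rho$ and $\xi=1$. We have $e_\rho<Ny/d$ because $y\ge\rho$. We also need $e_\rho+q_\rho/u>1$. If $u=2$, the left-hand side exceeds $p/2\ge1$. Otherwise $u\le q_\rho/\rho$, and it is at least $e_\rho+\rho=q_\rho>1$. With Remark 6.1 we get
$$\sum_I\Omega_I(E_I^{1/c},1)\lesssim\sum_I\Omega_I(D_I(g)^{1/c},1).\tag{6.1}$$
In particular all the $G_I$ are finite.

*Step 2: a contraction.* We claim that there are $L\ge1$ and $\eta\in(0,1)$ such that the following holds whenever $E_I<\eta G_I$. Here $J$ ranges over the descendants of $I$ that lie $L$ levels below it.

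(i) If $I$ is good, then all these $J$ are good.

(ii) In any case, $\sum_{J\text{ bad}}\Omega_J(M_J,1)\le\frac12\Omega_I(M_I,1)$.

Rescale so that $I$ is the unit cube and $G_I=1$, and put $h=2^{-L}$. Then
$$\Omega_J(M_J,1)/\Omega_I(M_I,1)\le\max_\rho h^{d(1-e_\rho)}G_J^{q_\rho/c}.\tag{6.2}$$
We choose first $h$, then an auxiliary $\zeta>0$, then $\eta$, each small enough.

Take $P\in\Pi$ with $\|g-P\|_{\tau,I^*}<\eta$. Norms on $\Pi$ are equivalent, so $P$ is bounded in $C^2(I^*)$. As $g\ge0$, the negative part of $P$ has integral $\lesssim\eta$ on $I^*$. Hence $P\ge-C\eta^{1/(d+1)}$ there. After adding a constant to $P$, we may assume that $P\ge0$ on $I^*$, and that $\|g-P\|_{\tau,Q}\le\zeta$ for $Q=I^*$ and for each $Q=J^*$. Let $o_J$ be the oscillation of $P$ on $J^*$. Then
$$\|g-G_J\|_{\tau,J^*}\le2(\zeta+o_J).\tag{6.3}$$
If $I$ is good, then $|P-1|+|\nabla P|\lesssim\varepsilon$ on $I^*$. Thus $G_J\ge1/2$ and $o_J\lesssim\varepsilon h$, and (6.3) gives (i).

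For (ii), the cubes with $G_J\le4\zeta/\varepsilon$ contribute at most $1/4$ to the sum of the ratios (6.2), by the choice of $\zeta$. Let $J$ be one of the other bad cubes. Then $\sup_{J^*}P\asymp G_J$, and $o_J\ge\varepsilon G_J/4$ by (6.3). Consequently
$$h\sup_{J^*}|\nabla P|\gtrsim\varepsilon\sup_{J^*}P>0.\tag{6.4}$$

These cubes have small height. Indeed $J^*\subset2I$ for small $h$. At a point of $2I$, Taylor's formula and $P\ge0$ give $t|\nabla P|\le P+Ct^2$ for $0<t\le1/2$. This yields Glaeser's inequality $|\nabla P|^2\lesssim P$. With (6.4) we get $G_J\lesssim h^2/\varepsilon^2$.

They are also few. The modulus of a polynomial in $\Pi$ is at least half its maximum on a fixed fraction of any cube. By (6.4), a fixed fraction of $J^*$ therefore lies in
$$\bigcup_{i\le d}\{x\in I^*:\ |\partial_iP|>c_0\varepsilon P/h\},$$
for some constant $c_0>0$. Consider a line parallel to the $i$-th axis. If $P$ vanishes identically on it, the line misses the $i$-th set. Otherwise $|\partial_iP/P|\le\sum_k|x_i-z_k|^{-1}$, where the $z_k$ are the complex roots, so the line meets this set in length $\lesssim h/\varepsilon$. By Fubini's theorem and the bounded overlap of the $J^*$, there are $\lesssim h^{1-d}/\varepsilon$ such cubes.

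Their total contribution to (6.2) is at most $C_\varepsilon\max_\rho h^{1-de_\rho+2q_\rho/c}$. The exponents are positive by (5.3), so this is at most $1/4$ for small $h$. This proves (ii).

*Step 3: summation.* Let $Z_j$ be the part of $Z$ at level $j$. If $E_I\ge\eta G_I$, then $M_J\lesssim E_I^{1/c}$ for all descendants $J$ within $L$ levels. This case includes level $0$. So $Z_0,\dots,Z_{L-1}$ are bounded by a multiple of the left-hand side of (6.1). Using Step 2 for the other cubes, we obtain
$$Z_{j+L}\le\tfrac12Z_j+C\sum_{\mathrm{level}(I)=j}\Omega_I(E_I^{1/c},1).$$
By induction each $Z_j$ is finite. Sum over $j\le j_1$, absorb the first term, let $j_1\to\infty$, and use (6.1). $\square$

*Proof of Lemma 5.2.* We may assume that $R_a+Z<\infty$. Put $g=f^a$, $G_I=M_I^a$ and $F(y)=|y|^{b/a}$. The projections $g_l$ are taken in the basis that defines $R_a$. The constants below do not depend on $\varepsilon$.

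*Step 1: one good cube.* Let $I$ be good, of level $l$. Let $x_I$ be the maximum of $D_J(g)/G_I$ over the cubes $J$ of level $l$ with $KJ\cap KI\ne\emptyset$. These cubes satisfy $KJ\subset I^*$. By (5.4), $x_I\lesssim1$ and $\sum_{I\text{ good}}\Omega_I(M_I,x_I)\lesssim R_a$.

Write $[h]_I=\max_{|k|\le N}2^{-l|k|}\sup_{KI}|\partial^kh|$. On $KI$, the projections $g_l$ and $g_{l+1}$ depend only on the restriction of $g$ to $I^*$. As they reproduce constants,
$$[g_i-G_I]_I\lesssim\varepsilon G_I\quad(i=l,l+1),\qquad[g_{l+1}-g_l]_I\lesssim G_Ix_I .$$
For small $\varepsilon$, both projections take their values in $[G_I/2,2G_I]$ on $KI$, and $F$ is smooth on this interval. Apply the chain and product rules to $F(g_i)$ and to
$$F(g_{l+1})-F(g_l)=(g_{l+1}-g_l)\int_0^1F'\big(g_l+t(g_{l+1}-g_l)\big)\,dt.$$
This gives
$$[F(g_i)-M_I^b]_I\lesssim\varepsilon M_I^b\quad(i=l,l+1),\qquad[F(g_{l+1})-F(g_l)]_I\lesssim M_I^bx_I.\tag{6.5}$$
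If $I'\subset KI$ has level $l+1$, then $(I')^*\subset I^*$. Hence $|G_{I'}-G_I|\lesssim\varepsilon G_I$, and
$$2^{-C\varepsilon}\le M_{I'}/M_I\le2^{C\varepsilon}.\tag{6.6}$$

Put $z_I=1$ if $I$ or its parent is bad, and $z_I=x_I$ otherwise. Passing from a cube to a child multiplies $M_I$ by at most a constant. Therefore
$$\sum_I\Omega_I(M_I,z_I)\lesssim R_a+Z.\tag{6.7}$$

*Step 2: coarse scales.* Let $J$ be good, of level $j$. Let $P_J\in\Pi$ be the Taylor polynomial of $F(g_j)$ at the center of $J$. By (6.5), $P_J\ge M_J^b/2$ on $KJ$.

Let $J=J_j\subset J_{j-1}\subset\dots\subset J_i$ be the longest chain of consecutive good ancestors. Then $i\ge1$ and $z_{J_i}=1$. We have $KJ\subset KJ_l$ and
$$F(g_j)=F(g_i)+\sum_{i\le l<j}\big(F(g_{l+1})-F(g_l)\big).$$
We bound the derivatives of order $N$ by (6.5). Taylor's formula then gives
$$\sup_{KJ}|F(g_j)-P_J|\lesssim\sum_{l=i}^j2^{-(j-l)N}M_{J_l}^bz_{J_l}.\tag{6.8}$$
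Put $A_{l-j}(J)=\{J_l\}$ for $i\le l\le j$.

*Step 3: fine scales.* For $x\in KJ$, put $J_j(x)=J$. For $l>j$, let $J_l(x)$ be the cube of level $l$ that contains $x$. Since $K$ is odd, $J_{l+1}(x)\subset KJ_l(x)$ for all $l\ge j$. Let $l(x)\le\infty$ be the first $l$ for which $J_l(x)$ is bad. For almost every $x$,
$$
|f^b-F(g_j)|\le\sum_{j\le l<l(x)}|F(g_{l+1})-F(g_l)|+\mathbf 1\{l(x)<\infty\}\big(f^b+F(g_{l(x)})\big).
$$
The terms of the sum are bounded by (6.5). On a stopping cube $I=J_{l(x)}(x)$ we have $z_I=1$. There $F(g_{l(x)})\lesssim M_I^b$, by (6.5) and (6.6) applied to the preceding cube. Also $\|f^b\|_{\tau,I}\lesssim M_I^b$, because $b\tau\le u$.

For $\ell\ge0$, let $A_\ell(J)$ consist of the cubes $J_{j+\ell}(x)$ with $x\in KJ$ and $j+\ell\le l(x)$. Minkowski's inequality gives
$$\|f^b-F(g_j)\|_{\tau,KJ}\lesssim\sum_{\ell\ge0}\Big(2^{-\ell d}\sum_{I\in A_\ell(J)}(M_I^bz_I)^\tau\Big)^{1/\tau}.\tag{6.9}$$

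*Step 4: summation.* Let all the sets $A_\ell(J)$ not yet defined be empty. By (6.6),
$$2^{-C\varepsilon|\ell|}\le M_I/M_J\le2^{C\varepsilon|\ell|}\qquad\text{for }I\in A_\ell(J).$$
So (6.8) and (6.9) give $M_J^{-b}\|f^b-P_J\|_{\tau,KJ}\lesssim(Tz)_J$, with $\delta$ a constant multiple of $\varepsilon$.

Apply Lemma 6.1 with $y=\rho$, $e=e_\rho$ and $\xi_I=M_I^{q_\rho}$. Besides (5.3), it requires $e_\rho+\rho/\tau>1$. For $\tau=1$ this says $q_\rho>1$, and for $\tau=2$ it says $p>2$. For small $\varepsilon$, Remark 6.1 and (6.7) finish the proof. $\square$

*Proof of Lemma 4.2.* Take $a=b=c=1$, so that $u=2$. By $(C_1)$, conditions (5.3) hold at $\rho=r$. They therefore hold at some $r_0<r$ and at every $r_1\in(r,p)$.

We always have $w_I\lesssim|I|^{1-p/2}M_I^{p/2}$. On a bad cube, (4.1) gives $w_I\Phi(H_I/\lambda)\lesssim\Omega_I(M_I,1)$. On a good cube, the polynomial of Lemma 5.2 with $\tau=2$ gives
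$$H_J\lesssim\sqrt{|J|M_J}\;M_J^{-1}\|f-P_J\|_{2,KJ}.$$
Lemmas 5.2 and 5.1 now give $\sum_Iw_I\Phi(H_I/\lambda)\lesssim R_1+Z\lesssim R_1$. $\square$
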